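# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR THE DIRICHLET LABELING PROCESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider normal mixtures whose mixing distribution comes from the Dirichlet labeling process, with the number of canonical curves growing with the sample size. Nguyen and Gelfand (2011) established strong posterior consistency for this model through a sieve, an entropy bound, and an approximation of the labeling probabilities. We give a short proof that uses none of these. It rests on a single histogram test, which rejects a wrong mixture when the kernel is wide and, for a different reason, when the kernel is narrow. Beyond textbook facts, the only tools are the stick-breaking representation and Hoeffding's inequality. The argument also removes the tail conditions on the priors and the restriction on the growth of the number of canonical curves. A brief proof of the accompanying identifiability result is included.

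*Key words and phrases:* Dirichlet labeling process, histogram test, identifiability, normal mixtures, posterior consistency, stick-breaking.

## 1. Introduction

Much of the large sample theory for Bayesian mixture models follows the plan of Schwartz (1965). The denominator of the posterior is controlled by the prior mass near the truth, and the numerator by a test. For consistency in $L_1$, the test is usually assembled from a covering of a sieve, and tail conditions on the prior make the complement of the sieve negligible (Barron, Schervish, and Wasserman (1999); Ghosal, Ghosh, and Ramamoorthi (1999)).

This paper concerns the mixture model for functional data introduced by Petrone, Guindani, and Gelfand (2009) and analyzed by Nguyen and Gelfand (2011), hereafter NG. Curves are observed with noise at $m$ sites, and each is spliced together from $k$ canonical curves according to random labels. The main asymptotic theorem of NG, their Proposition 8, states that the posterior is strongly consistent when $k$ grows slowly enough with the sample size $n$ and the priors have light enough tails. Their proof has three stages. Prior mass is obtained by approximating the labeling probabilities and adapting a lemma of Ishwaran and Zarepour (2002). The entropy of a sieve is then bounded with the help of three lemmas of Ghosal, Ghosh, and Ramamoorthi (1999). Finally, the general consistency theorem of that paper is invoked.

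Our approach is to compare the data with the true density $f_0$ on a grid having a small multiple of $n$ cells. If the kernel of a mixture is much wider than a cell, the mixture is close to its own histogram, so its $L_1$ distance from $f_0$ shows up on the grid. Otherwise, a mixture with few components puts nearly all of its mass on a small fraction of the cells. The true density does not, so this too shows up on the grid. Neither case requires knowing where the components are or how small the scale can be, and so no parameter set has to be truncated or covered.

This yields the theorem of NG under support conditions alone, for every sequence $k\to\infty$. The prior mass bound also simplifies, since the only property of the base labeling measure that it needs is that each label is uniform. For completeness we give a short proof of the other general result in Section 4 of NG, their Proposition 5 on identifiability.

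Several of the ingredients are due to others. Tests on partitions with $O(n)$ cells, and their use for posterior consistency when the prior favors densities close to their histograms, go back to Barron (1988, 1989). This is the closest antecedent of our proof, and the wide kernel case is an instance of it. The narrow kernel case resembles the argument that a kernel estimate with too small a bandwidth is inconsistent in $L_1$ (Devroye (1983)). Truncation of the stick-breaking series appears in Ishwaran and James (2001), and Shen, Tokdar, and Ghosal (2013) use it to build sieves. What we add is the observation that one test handles both cases, so that small scales need not be excluded beforehand.

Other work has relaxed the usual conditions by different means; see Lijoi, Prünster, and Walker (2005) and Chae and Walker (2017). Most recently, Bariletto and Walker (2026) treat univariate normal mixtures under a fixed prior by controlling the largest likelihood ratio over mixtures with scale at least $cn^{-r}$, $r<1$. They then exclude smaller scales when either the scale prior or the base measure is conjugate. Those results do not cover the present setting, which is multivariate, assumes no conjugacy, and has a prior that changes with $n$.

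Section 2 sets up the model. Section 3 states the consistency results, Section 4 treats identifiability, and Section 5 concludes. The proofs are given in full in the Appendix.

## 2. Formalizing the Model

Fix sites $x_1,\ldots,x_m$ and identify a curve with its vector of values in $\mathbb R^m$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Let $\psi(\cdot\mid\theta,\tau)$ be the $N(\theta,\tau^2I_m)$ density, and put
$$f_{G,\tau}(y)=\int\psi(y\mid\theta,\tau)\,G(d\theta).$$

For a given $k$, the prior $\Pi_k$ has the independent components
$$\theta_1^*,\ldots,\theta_k^*\overset{i.i.d.}{\sim}G_0,\qquad \mathbf p\sim Dir(\alpha\mathbf q),\qquad \tau\sim\pi .$$
Here $G_0$ is a distribution on $\mathbb R^m$, $\pi$ is a distribution on $(0,\infty)$, and $\alpha>0$; none of these depends on $k$. The base measure $\mathbf q$ is a distribution on $\{1,\ldots,k\}^m$ with uniform one-dimensional marginals. NG construct such a $\mathbf q$ by discretizing a copula, but any choice will do. A label vector $z$ selects the hybrid curve
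$$\theta^*[z]=(\theta^*_{z_1}(x_1),\ldots,\theta^*_{z_m}(x_m)).$$
The random density is $f=f_{G,\tau}$, with $G=\sum_z\mathbf p(z)\delta_{\theta^*[z]}$.

The data $\mathbf Y_1,\mathbf Y_2,\ldots$ are i.i.d. from
$$f_0=f_{G^*,\tau^*},\qquad G^*=\sum_{l=1}^s p_l\delta_{\nu_l},\qquad p_l>0,\quad \tau^*>0 .$$
Every density generated by finitely many canonical curves has this form. We write $P_f$ for the distribution with density $f$, $P_0$ for $P_{f_0}$, and $\mathbb E_0$ for expectation under the law of the data. With $R_n(f)=\prod_{i\le n}f(\mathbf Y_i)/f_0(\mathbf Y_i)$ and $k=k_n$, the posterior is
$$\Pi_{k_n}(A\mid \mathbf Y_1,\ldots,\mathbf Y_n)=\frac1{D_n}\int_AR_n\,d\Pi_{k_n},\qquad D_n=\int R_n\,d\Pi_{k_n}.\tag{2.1}$$
It is *strongly consistent* at $f_0$ if, for each $\epsilon>0$, the posterior probability of $\{\|f-f_0\|_1\ge\epsilon\}$ tends to zero almost surely.

We use two classical results.

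*Hoeffding's inequality* (Hoeffding (1963)). If $X$ is binomial$(n,p)$, each of the events $\{X/n\ge p+\epsilon\}$ and $\{X/n\le p-\epsilon\}$ has probability at most $e^{-2n\epsilon^2}$.

*Stick-breaking* (Sethuraman (1994)). Let $V_l\sim Beta(1,\alpha)$ and $Z_l\sim\mathbf q$, $l\ge1$, all be independent, and put $w_l=V_l\prod_{j<l}(1-V_j)$. Then $\sum_lw_l\delta_{Z_l}\sim Dir(\alpha\mathbf q)$.

We may therefore regard $\Pi_k$ as the joint law of these variables, the canonical curves, and $\tau$, with
$$G=\sum_{l\ge1}w_l\delta_{\mu_l},\qquad \mu_l=\theta^*[Z_l].$$
The law of the weights does not involve $k$. Since $\sum_{l>N}w_l=\prod_{l\le N}(1-V_l)$, Markov's inequality gives
$$\Pi_k\Big(\sum_{l>N}w_l>\epsilon\Big)\le\frac1\epsilon\Big(\frac{\alpha}{1+\alpha}\Big)^N.\tag{2.2}$$

## 3. Posterior Consistency

Our only assumption on the priors is the following.

**(S)** The points $\nu_1,\ldots,\nu_s$ lie in the support of $G_0$, and $\tau^*$ lies in the support of $\pi$.

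The first lemma controls the denominator in (2.1).

**Lemma 1.** *Assume (S) and $k_n\to\infty$. For each $c>0$, almost surely $D_n\ge e^{-cn}$ for all large $n$.*

The second supplies the test, with acceptance region $E_n$. It places no restriction on $\tau$ or on the positions of the atoms of $G$.

**Lemma 2.** *Let $f_0$ be any density on $\mathbb R^m$, and let $0<\epsilon\le1/6$. There are $\gamma>0$ and Borel sets $E_n\subset(\mathbb R^m)^n$ such that, for all large $n$,*

(a) *$P_0^n(E_n^c)\le e^{-n\epsilon^2}$;*

(b) *$P_f^n(E_n)\le e^{-2n\epsilon^2}$ for every $f=f_{G,\tau}$ such that $\|f-f_0\|_1\ge8\epsilon$ and $G$ gives mass at least $1-\epsilon$ to some set of at most $\gamma n$ points.*

By (2.2), the requirement on $G$ in (b) fails with exponentially small prior probability. This leads to the main result.

**Proposition 3.** *Assume (S) and $k_n\to\infty$. For each $\epsilon>0$ there is $c>0$ such that, almost surely,*
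$$\Pi_{k_n}\big(\|f-f_0\|_1\ge\epsilon\mid\mathbf Y_1,\ldots,\mathbf Y_n\big)\le e^{-cn}\quad\text{for all large }n.$$
*In particular, the posterior is strongly consistent at $f_0$.*

**Remark.** (1) Proposition 3 contains Proposition 8 of NG. They assume that $G_0$ has positive density on a rectangle containing the support of $G^*$, which implies the first half of (S). They take $\tau^*$ to be a realization of $\tau$, and the second half of (S) makes this explicit. Some such condition is needed: if $G^*$ is a point mass and $\pi$ is carried by $[2\tau^*,\infty)$, every $f$ is bounded by $2^{-m}\max f_0$ and so stays a fixed distance from $f_0$.

(2) The remaining hypotheses of NG are not used. These are that $\tau\le M$ and that, for all $\delta,\beta>0$, there are constants $\beta_0,\beta_1$ and sequences $a_n\to\infty$ and $\tau_n\to0$, with $a_n>M/\sqrt\delta$, satisfying
$$G_0([-a_n,a_n]^m)\ge1-e^{-n\beta_0},\qquad \pi(\tau<\tau_n)\le e^{-n\beta_1},$$
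$$k^m\log\frac{1+m\delta}{m\delta}+km\log\Big(1+\frac{2a_n}{\tau_nm\delta^2}\Big)\le n\beta .$$

Since Lemma 2 holds for every density $f_0$, the same proof applies to ordinary Dirichlet process mixtures.

**Corollary 4.** *Let $\tau$ have any prior on $(0,\infty)$ and, given $\tau$, let $G\sim DP(\alpha H_\tau)$, where $H_\tau$ is any probability kernel into $\mathbb R^m$. The posterior is strongly consistent at every density $f_0$ for which $\{\int f_0\log(f_0/f_{G,\tau})<c\}$ has positive prior probability for all $c>0$.*

Theorem 2 of Bariletto and Walker (2026) gives this conclusion for $m=1$ and a conditionally conjugate normal $H_\tau$, under a logarithmic moment condition on $f_0$.

## 4. Model Identifiability

The next result says that a mixture from the model cannot be reproduced by mixing over the scale as well, provided a moment condition holds. It is independent of Section 3.

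**Proposition 5.** *Let $G^*$ be a distribution on $\mathbb R^m$ with bounded support, and let $\tau^*>0$. Suppose that distributions $G_1$ on $\mathbb R^m$ and $\pi_1$ on $(0,\infty)$ satisfy*

(a) *$f_{G^*,\tau^*}=\int f_{G_1,\tau}\,\pi_1(d\tau)$ almost everywhere;*

(b) *$\displaystyle\iint_{\tau<\tau^*}\exp\Big\{\frac{\|\theta\|^2}{2(\tau^{*2}-\tau^2)}\Big\}\,G_1(d\theta)\,\pi_1(d\tau)<\infty$.*

*Then $G_1=G^*$ and $\pi_1=\delta_{\tau^*}$.*

Condition (b) is the moment condition in Proposition 5 of NG, written on the range of $\tau$ where their proof uses it. Their assumption that the canonical curves differ at every site is not needed. Like NG, who follow Ishwaran and Zarepour (2002), we start from moment generating functions and use (b) for dominated convergence. A Fourier argument then replaces the removal of atoms one at a time.

## 5. Conclusions

Consistency for the Dirichlet labeling process follows from two features of the prior. A few independent label vectors rarely share a label, which gives prior mass near the truth uniformly in $k$. The stick-breaking weights decay geometrically in mean, which lets one histogram test reject the alternatives at every scale. As in NG, the number of sites is fixed. Our constants depend on $m$, and we make no claim about the functional limit $m\to\infty$.

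## Appendix

**Proof of Lemma 1.** For $0<\eta<1$, let $U_\eta$ be the event
$$|\tau-\tau^*|<\eta,\qquad w_l>(1-\eta)p_l\ \text{ and }\ |\mu_l-\nu_l|<\eta\quad(l=1,\ldots,s).$$

The vectors $Z_1,\ldots,Z_s$ are independent and have uniform coordinates. Hence, with probability at least $1-s^2m^2/k$, no label occurs in two of them, and they then refer to disjoint groups of at most $m$ canonical curves. If every curve in the $l$th group is within $\eta$ of $\nu_l$ in the maximum norm, so is the hybrid $\mu_l$. By independence,
$$\Pi_k(U_\eta)\ge\Big(1-\frac{s^2m^2}{k}\Big)\,\pi(|\tau-\tau^*|<\eta)\;\Pr\big(w_l>(1-\eta)p_l,\ l\le s\big)\prod_{l=1}^sG_0(|\theta-\nu_l|<\eta)^m .$$
The factors after the first do not depend on $k$. They are positive by (S), and because $(w_1,\ldots,w_s)$ has a positive density on $\{w_l>0,\ \sum_{l\le s} w_l<1\}$. Thus $n^{-1}\log\Pi_{k_n}(U_\eta)\to0$.

For $l\le s$, the function $\log\{(1-\eta)\psi(y\mid\mu_l,\tau)/\psi(y\mid\nu_l,\tau^*)\}$ is a polynomial in $y$ of degree at most two. Its coefficients tend to zero as $\eta\to0$, uniformly on $U_\eta$. Keeping only the first $s$ components of $f$, we get
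$$f(y)\ge f_0(y)\exp\{-d_\eta(1+|y|^2)\}\qquad\text{on }U_\eta,\text{ for all }y,$$
where $d_\eta\to0$ as $\eta\to0$. Fix $\eta$ with $d_\eta\,\mathbb E_0(1+|\mathbf Y_1|^2)<c$. Then
$$\frac1n\log D_n\ge\frac1n\log\Pi_{k_n}(U_\eta)-\frac{d_\eta}n\sum_{i=1}^n(1+|\mathbf Y_i|^2).$$
By the strong law of large numbers, the right side converges almost surely to a limit greater than $-c$. $\square$

**Proof of Lemma 2.** Choose a half-open cube $W$, of side $b$, with $P_0(W)\ge1-\epsilon$. For $n\ge\epsilon^{-2}$, cut $W$ into equal half-open cubes, called cells, of side $h=b/\lfloor(\epsilon^2n)^{1/m}\rfloor$, and extend this grid to all of $\mathbb R^m$. Then $W$ contains at most $\epsilon^2n$ cells, $h\to0$, and $nh^m\le(2b)^m/\epsilon^2$. Call any union of cells a *grid set*. With $\mathbb P_n$ the empirical distribution of the sample, put
$$E_n=\{\mathbb P_n(S)\ge P_0(S)-\epsilon\ \text{ for every grid set }S\subset W\}.$$
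Hoeffding's inequality and the union bound give $P_0^n(E_n^c)\le2^{\epsilon^2n}e^{-2n\epsilon^2}\le e^{-n\epsilon^2}$, which is (a).

For (b), it suffices to find a grid set $S$, depending on $f$, with
$$P_0(S)-P_f(S)\ge3\epsilon.\tag{A.1}$$
Indeed, on $E_n$ we then have
$$\mathbb P_n(S)\ge\mathbb P_n(S\cap W)\ge P_0(S)-2\epsilon\ge P_f(S)+\epsilon,$$
and Hoeffding's inequality gives $P_f^n(E_n)\le e^{-2n\epsilon^2}$. Put $K=2^mm/\epsilon$.

*Wide kernels: $\tau\ge Kh$.* For a density $g$, let $\bar g$ be obtained by averaging $g$ over each cell. Integrating the bound $|g(y)-\bar g(y)|\le h^{-m}\int_{|u|\le h}|g(y+u)-g(y)|\,du$ over $y$ gives
$$\|g-\bar g\|_1\le2^m\sup_{|u|\le h}\|g(\cdot+u)-g\|_1 .$$
For $g=f_0$, the right side is at most $\epsilon$ for large $n$, by continuity of translation in $L_1$. For $g=f$, it is at most $2^mmh/\tau\le\epsilon$, because each partial derivative of $\psi(\cdot\mid\theta,\tau)$ has $L_1$ norm at most $1/\tau$. The grid set $S=\{\bar f_0>\bar f\}$ therefore satisfies
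$$P_0(S)-P_f(S)=\tfrac12\|\bar f_0-\bar f\|_1\ge\tfrac12(8\epsilon-2\epsilon)=3\epsilon .$$

*Narrow kernels: $\tau<Kh$.* Choose $B$ so that a standard normal vector lies in $[-B,B]^m$ with probability at least $1-\epsilon$. Let $T$ be the union of the cells that come within $BKh$, in the maximum norm, of one of the at most $\gamma n$ points in (b). Then $P_f(T)\ge(1-\epsilon)^2\ge1-2\epsilon$. The volume of $T$ is at most
$$\gamma n\,(2BK+2)^mh^m\le C\gamma,\qquad C=(2BK+2)^m(2b)^m/\epsilon^2 .$$
Since $P_0$ is absolutely continuous, we can fix $\gamma>0$, depending only on $f_0$ and $\epsilon$, so that every set of volume at most $C\gamma$ has $P_0$-probability at most $\epsilon$. The grid set $S=T^c$ then satisfies
$$P_0(S)-P_f(S)=P_f(T)-P_0(T)\ge1-3\epsilon\ge3\epsilon .$$
Thus (A.1) holds in both cases. $\square$

**Proof of Proposition 3.** It is enough to treat $A=\{\|f-f_0\|_1\ge8\epsilon\}$ with $\epsilon\le1/6$. Take $\gamma$ and $E_n$ from Lemma 2. By Tonelli's theorem, Lemma 2(b), and (2.2),
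$$\mathbb E_0\Big[1_{E_n}\int_AR_n\,d\Pi_{k_n}\Big]\le\int_AP_f^n(E_n)\,d\Pi_{k_n}\le e^{-2n\epsilon^2}+\frac1\epsilon\Big(\frac\alpha{1+\alpha}\Big)^{\lfloor\gamma n\rfloor}\le e^{-3cn}$$
for some $c>0$ and all large $n$. By Markov's inequality, Lemma 2(a), and the Borel–Cantelli lemma, almost surely $E_n$ occurs and $\int_AR_n\,d\Pi_{k_n}\le e^{-2cn}$ for all large $n$. Lemma 1 and (2.1) now give the result. $\square$

**Proof of Corollary 4.** Given $\tau$, the stick-breaking representation holds with the same weights and with atoms drawn independently from $H_\tau$ (Sethuraman (1994)). So (2.2) holds, and the numerator is bounded as above. Lemma 1 is replaced by the argument of Schwartz (1965). For each $f$ with $\int f_0\log(f_0/f)<c$, the strong law gives $e^{cn}R_n(f)\to\infty$ almost surely. These $f$ have positive prior probability, so Fubini's theorem and Fatou's lemma give $e^{cn}D_n\to\infty$ almost surely. $\square$

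**Proof of Proposition 5.** Put $v=\tau^{*2}-\tau^2$, and let $\Lambda^*$ and $\Lambda_1$ be the moment generating functions of $G^*$ and $G_1$. By (a) and Tonelli's theorem,
$$\Lambda^*(t)=\Lambda_1(t)\,u(t),\qquad u(t)=\int e^{-v\|t\|^2/2}\,\pi_1(d\tau).$$
Bounded support gives $\Lambda^*(t)\le e^{a\|t\|}$ for some $a$. By the Cauchy–Schwarz inequality, every moment generating function satisfies $\Lambda(t)\Lambda(-t)\ge1$. Hence $u(t)^2\le\Lambda^*(t)\Lambda^*(-t)\le e^{2a\|t\|}$, which forces $\pi_1(v<0)=0$.

Suppose that also $\pi_1(v=0)=0$. For $v>0$, the function $e^{t\cdot\theta-v\|t\|^2/2}$ is at most $e^{\|\theta\|^2/(2v)}$ and tends to zero as $\|t\|\to\infty$. By (b) and dominated convergence, $\Lambda^*(t)\to0$, contradicting $\Lambda^*(t)\Lambda^*(-t)\ge1$. So $\kappa=\pi_1(v=0)>0$. It follows that $\Lambda_1(t)\le e^{a\|t\|}/\kappa$, and hence that $G_1$ has bounded support.

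Finally, taking characteristic functions in (a) gives
$$\widehat{G^*}(t)=\widehat{G_1}(t)\int e^{v\|t\|^2/2}\,\pi_1(d\tau).$$
If $\pi_1(v>0)>0$, then $|\widehat{G_1}(t)|\le Ce^{-d\|t\|^2}$ for some $C,d>0$. By Fourier inversion, $G_1$ then has a real analytic density on $\mathbb R^m$, which is incompatible with bounded support. Thus $\pi_1=\delta_{\tau^*}$, and the last display gives $G_1=G^*$. $\square$
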